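# When Adaptation Requires Alignment: Representations, Weights and the Order of Inductive Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods for Unsupervised Domain Adaptation (UDA) align the source with the target, using importance weights, an invariant representation, or both. Existing bounds show that a good alignment is sufficient. We prove a converse. Take any class of binary classifiers with dual VC dimension $d$, and let the labelling function be an unknown signed average of products of at most $d$ of them. Suppose that some algorithm, of any kind, reaches worst-case excess target risk $R$. Then there are a representation and weights, chosen without labels, whose invariance, transferability and estimation errors are all $O(d\,R^{1/(13d)})$. Nothing is assumed about the two input distributions. The order $d$ is an exact threshold: with products of $d-1$ linear classifiers, adaptation can succeed while every alignment fails. The exponent is optimal up to a constant factor. The same threshold determines when critics certify invariance, and when conditioning them on predicted labels changes their power by only a bounded factor.

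**Keywords:** Unsupervised Domain Adaptation · Importance Sampling · Invariant Representations · Inductive Bias · VC Dimension

## 1 Introduction

A model is often deployed on data that differ from its training data. UDA studies the case where labels come from a *source* domain, while the *target* domain provides only inputs. Two tools dominate the subject. *Weights* change the importance of source examples [4], but cannot reach inputs outside the source support. *Invariant representations* merge source and target inputs [2, 5], but can destroy label information, notably under label shift [7, 8].

Bouvier et al. [1] combine both tools in one bound on the target risk, built from an *invariance error* and a *transferability error*. They argue that inductive bias is what compensates for the missing target labels. Like the bounds before it, theirs goes in one direction: if the domains can be aligned, then adaptation is possible.

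This leaves open whether the two tools are enough. A learner might extrapolate to a target that cannot be aligned with the source, as additive models can do [10]. For which inductive biases does this happen? When does the possibility of adaptation force an alignment to exist?

We answer by iterating two assumptions of [1]: function classes are convex and symmetric, and their members may be multiplied. Starting from a class $\mathcal H$ of classifiers, this gives a hierarchy $\mathcal F_1\subset\mathcal F_2\subset\cdots$ indexed by the number of factors. The answer changes at the dual VC dimension $d$ of $\mathcal H$. We make four contributions.

1. We prove that **weights and representations are complete from order $d$ on**. For every pair of domains, the minimax target risk over $\mathcal F_d$ and the best guarantee obtainable by label-free alignment are polynomially equivalent (Bounds 2 and 3).
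2. We prove that completeness fails at every order below $d$, already for linear classifiers, and that the best exponent is $\Theta(1/d)$.
3. We determine the worst-case trade-off between invariance and transferability up to a power, for every bound on the weights. It is given by a convex problem that involves neither labels nor a representation (Bound 4).
4. We show that the equivalence between marginal and conditional critics, observed in [1] at infinite capacity, begins at order $d$.

## 2 Preliminaries

Let $p_S$ and $p_T$ be the source and target distributions on a measurable input space $\mathcal X$. We write $\|f\|_D^2:=\mathbb E_D[f(X)^2]$ for $D\in\{S,T\}$. Labels lie in $\{-1,1\}$, and the *labelling function* $f(x)=\mathbb E[Y|X=x]$ is the same in both domains. An *inductive bias* is a set $\mathcal F$ of possible labelling functions. Its minimax excess target risk for the square loss is

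$$R_n(\mathcal F):=\inf_{\hat f}\ \sup_{f\in\mathcal F}\ \mathbb E\|\hat f-f\|_T^2 .$$

The infimum ranges over all randomized learners that know $p_S$ and $p_T$ and receive $n\ge1$ independent labelled source examples.

Let $\mathcal H$ be a class of measurable classifiers $\mathcal X\to\{-1,1\}$. Its *dual VC dimension* $d$ is the largest number of classifiers that realize all $2^d$ sign patterns. We assume $1\le d<\infty$. The dual dimension is finite exactly when the usual VC dimension is [12]. For affine halfspaces in $\mathbb R^d$ it equals $d$.

A *cell of order $m$* is a set $\{h_1=s_1,\dots,h_m=s_m\}$, where $h_i\in\mathcal H$ and $s_i=\pm1$. A list $\sigma\in\mathcal H^m$ defines a partition $\Pi_\sigma$ of $\mathcal X$ into nonempty cells. We use three classical facts.

- **(F1)** For $m\ge d$, at most $m$ classifiers realize at most $N(m):=(em/d)^d$ sign patterns [11].
- **(F2)** $\mathcal H$ is totally bounded in $L^1(p)$ for every finite measure $p$ [12, 13].
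- **(F3)** Suppose that a family of subsets of a finite probability space has at most $\Gamma$ traces on any $2m$ points, and that $\delta m\ge8$. Then $m$ independent draws miss some member of measure greater than $\delta$ with probability at most $2\Gamma\,2^{-\delta m/2}$ [14].

The letter $C$ denotes absolute constants, which we do not optimize. The following result motivates our definitions but is not used in our proofs.

**Bound 1 (Bouvier et al. [1]).** *Under their assumptions on the critics, a classifier $g$, a representation $\varphi$ and weights $w$ satisfy*

$$\varepsilon_T(g\varphi)\le\varepsilon_{w\cdot S}(g\varphi)+6\,\mathrm{INV}(w,\varphi)+2\,\mathrm{TSF}(w,\varphi)+\varepsilon_T(\mathbf f_T\varphi).$$

The four terms are the weighted source risk, the invariance error, the transferability error, and the target label noise given the representation.

## 3 Theory

We first define the best guarantee that alignment can offer (3.1). We then state the converse (3.2) and the two results on which it rests (3.3).

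### 3.1 The value of alignment

**Representations and weights.** A *representation* $\varphi$ draws a seed $\sigma$ from a finitely supported distribution, independently of the data. The seed specifies a finite measurable partition of $\mathcal X$, shared by both domains. An input is mapped to $Z=(\sigma,A)$, where $A$ is the part that contains it. The *size* $|\varphi|$ is the largest number of parts of these partitions. *Weights* are numbers $w(z)\ge0$ with $\mathbb E_S[w(Z)]=1$.

**Invariance and transferability.** For the labels $Y=h(X)$, we set

$$\mathrm{INV}(w,\varphi):=\tfrac12\sum_z|p_T(z)-w(z)p_S(z)|,$$

$$\mathrm{TSF}_h(w,\varphi):=\tfrac12\sum_{y,z}|p_T(y,z)-w(z)p_S(y,z)|,\qquad \mathrm{NOI}_h(\varphi):=\min_g\,p_T\big(g(Z)\ne h(X)\big).$$

Up to factors of 2, these are the last three quantities in Bound 1 when all bounded critics are allowed. Since $\mathrm{INV}\le\mathrm{TSF}_h$, all three are controlled by

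$$\mathrm{GAP}(w,\varphi):=\sup_{h\in\mathcal H}\big\{\mathrm{TSF}_h(w,\varphi)+\mathrm{NOI}_h(\varphi)\big\}.$$

One pair $(w,\varphi)$ must serve every $h$, so it cannot depend on the labels. Adding the cost of training on $n$ weighted examples gives the *value of alignment*:

$$\mathrm{ALIGN}_n:=\inf_{w,\varphi}\Big\{\mathrm{GAP}(w,\varphi)+\frac{|\varphi|\,\|w\|_\infty}{n}\Big\}.$$

A small gap means that the weighted source can be moved onto the target while rarely crossing any given decision boundary.

**Proposition 1 (Alignment gives a coupling).** *For every $(w,\varphi)$, there are a density $v\le\|w\|_\infty$ and a coupling of $X\sim v\,p_S$ with $X'\sim p_T$ such that*

$$\mathbb P\big(h(X)\neq h(X')\big)\le2\,\mathrm{GAP}(w,\varphi)\qquad\text{for all }h\in\mathcal H.$$

**The order of an inductive bias.** Let $\mathcal F_k$ be the convex hull of the functions $\pm h_1\cdots h_j$, with $0\le j\le k$ and $h_i\in\mathcal H$. We call $k$ its *order*.

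We also use a larger class. Let $\mathcal L_L$ contain the measurable functions $f:\mathcal X\to[-1,1]$ that satisfy

$$|f(x)-f(x')|\le\sum_j b_j\,\mathbf 1\{h_j(x)\ne h_j(x')\}\qquad\text{for all }x,x',$$

for some finite sum with $h_j\in\mathcal H$, $b_j\ge0$ and $\sum_jb_j\le L$. We have $\mathcal F_k\subset\mathcal L_{2k}$. The convex hull of depth-$k$ decision trees, with splits in $\mathcal H$ and leaves in $[-1,1]$, lies between $\mathcal F_k$ and $\mathcal L_{2^{k+1}}$. The class $\mathcal L_L$ also contains $[-1,1]$-valued ReLU networks of any width and depth that take classifiers of $\mathcal H$ as inputs and have path norm at most $L/2$.

The next bound is a finite-sample counterpart of Bound 1.

**Bound 2 (Alignment is sufficient).** $R_n(\mathcal L_L)\le(8L+10)\,\mathrm{ALIGN}_n$.

Proposition 1 and Bound 2 are proved in Appendix A.1.

### 3.2 A converse bound

Our main result goes in the other direction.

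**Bound 3 (Alignment is necessary).** *Let $\mathcal H$ have dual VC dimension $d$. Let $p_S$, $p_T$ and $n$ be arbitrary, and put $R:=R_n(\mathcal F_d)$. There are a representation $\varphi$ and weights $w\le64\,nR$ such that*

$$\mathrm{GAP}(w,\varphi)+\frac{|\varphi|\,\|w\|_\infty}{n}\ \le\ C\,d\,R^{1/(13d)}.$$

*Consequently, every inductive bias with $\mathcal F_d\subset\mathcal F\subset\mathcal L_L$ satisfies*

$$\frac{R_n(\mathcal F)}{8L+10}\ \le\ \mathrm{ALIGN}_n\ \le\ C\,d\,R_n(\mathcal F)^{1/(13d)}. \tag{1}$$

The proof is in Appendix A.4. We draw three consequences.

1. The middle term of (1) does not depend on $\mathcal F$. For all these biases, some algorithm adapts at a polynomial rate in $n$ if and only if label-free alignment does. No density, overlap or smoothness condition is imposed.
2. Adaptation over $\mathcal F_d$ implies adaptation over networks of any width and depth in $\mathcal L_L$, since $R_n(\mathcal L_L)\le C(L+1)\,d\,R_n(\mathcal F_d)^{1/(13d)}$.
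3. The weights reflect the sample efficiency of the best algorithm: the effective sample size $n/\|w\|_\infty$ is at least $1/(64R)$.

### 3.3 From labelling functions to representations

The idea is as follows. Suppose that a cell has much target mass and little source mass. If a multiple of its indicator is an admissible labelling function, no learner can detect it, and every learner pays for it on the target. We must show that this multiple is not too small.

Write $\|f\|_*:=\inf\{t>0:f\in t\mathcal F_d\}$.

**Proposition 2 (Cells have polynomial norm).** *There is an absolute constant $C_0\ge3$ such that, for $m\ge d$, every cell $A$ of order at most $m$ satisfies*

$$\|\mathbf 1_A\|_*\le(C_0m)^{5d}.$$

The proof is in Appendix A.2. It is classical that $\|\mathbf 1_A\|_*$ is finite [15, 16]. Direct degree reduction gives a bound exponential in $m$, which would make Bound 3 only logarithmic in $R$.

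The second tool turns control of cells into a single representation that serves all classifiers. Put $\delta_m:=6\frac dm\log_2\frac{2em}{d}$.

**Proposition 3 (Random cells).** *Let $m\ge d$ be an integer. Suppose that every $\sigma\in\mathcal H^m$ admits $w_\sigma:\Pi_\sigma\to[0,B]$ with*

$$\sum_{A\in\Pi_\sigma}w_\sigma(A)p_S(A)=1,\qquad \tfrac12\sum_{A\in\Pi_\sigma}|p_T(A)-w_\sigma(A)p_S(A)|\le\tau .$$

*Then some pair $(w,\varphi)$ satisfies $|\varphi|\le N(m)$, $w\le B$ and $\mathrm{GAP}(w,\varphi)\le\tau+6\delta_m$.*

The proof is in Appendix A.3. The representation records the outputs of $m$ random classifiers. Their joint law solves a finite zero-sum game that involves no labels.

## 4 The role of the order of Inductive Bias

The dimension $d$ enters Bound 3 both as the order of the bias and through the exponent. We show that it is needed in both places.

### 4.1 Extrapolation below order $d$

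**Proposition 4 (The threshold is exact).** *Let $1\le k<d$.*

1. *Let $\mathcal H$ be the class of affine halfspaces in $\mathbb R^d$. For every $\eta>0$, there are $p_S$, $p_T$ and $n$ such that $R_n(\mathcal F_k)\le\eta$, while*
$$\mathrm{GAP}(w,\varphi)\ge\tfrac12\big(1-\tfrac kd\big)\qquad\text{for all }w,\varphi. \tag{2}$$
2. *Every class of dual VC dimension $d$ has a subclass for which some pair of domains satisfies both (2) and $R_n(\mathcal F_k)\to0$.*

The proof is in Appendix A.5. Inequality (2) holds however large the weights and the representation are. Together with Bound 3, it shows that adaptation at order $k$ forces alignment for $\mathcal H$ and all its subclasses **if and only if $k\ge d$**.

### 4.2 The cost of aligning without labels

**Proposition 5 (The exponent has the right order).** *Let $\mathcal H$ be the class of affine halfspaces in $\mathbb R^d$. There is $c_d>0$ with the following property. For every $\eta>0$, there are $p_S$, $p_T$ and $n$ such that $R_n(\mathcal F_d)\le\eta$ and*

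$$\mathrm{GAP}(w,\varphi)\ge c_d\,R_n(\mathcal F_d)^{2/d}\qquad\text{for all }w,\varphi .$$

The proof is in Appendix A.6. The best exponent in Bound 3 therefore lies between $1/(13d)$ and $2/d$. Label-free alignment is complete, but it can suffer a curse of dimensionality that other learners avoid.

## 5 Towards Certified Alignment

We now use $\mathcal F_k$ as a class of critics. For a density $v$ with respect to $p_S$, let

$$\mathrm{DANN}_k(v):=\sup_{f\in\mathcal F_k}\big\{\mathbb E_T[f]-\mathbb E_S[vf]\big\}.$$

Order 2 corresponds to the $\mathcal H\Delta\mathcal H$-divergence and the discrepancy [2, 3].

### 5.1 The trade-off between Invariance and Transferability

For $B\ge1$, define

$$\mathrm{GAP}_B:=\inf_{\varphi,\ w\le B}\mathrm{GAP}(w,\varphi),\qquad D_B:=\inf_{v\le B}\mathrm{DANN}_d(v).$$

The first quantity measures how much invariance and transferability must conflict when weights are bounded by $B$. The second is the value of a convex problem in $v$.

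**Bound 4.** *For all $p_S$, $p_T$ and $B\ge1$,*

$$\frac{D_B}{4d}\ \le\ \mathrm{GAP}_B\ \le\ C\,d\,D_B^{1/(8d)}.$$

The proof is in Appendix A.7. Taking $B=1$ and applying Proposition 1 gives a Cramér–Wold type inequality for every VC class. Any two distributions have a coupling with

$$\sup_{h\in\mathcal H}\mathbb P\big(h(X)\ne h(X')\big)\le C\,d\ \mathrm{DANN}_d(1)^{1/(8d)}. \tag{3}$$

No moment or scale enters (3). This matters when $\mathcal X$ is the output space of a trained encoder, which is free to rescale its features to deceive the critic.

### 5.2 Conditioning on predicted labels

Conditional alignment [6] lets the critic depend on a predicted label $g(x)$, with $g\in\mathcal H$. Written as an integral probability metric, its objective is

$$\mathrm{CDAN}_k(v,g):=\sup_{f_{-1},f_1\in\mathcal F_k}\big\{\mathbb E_T[f_{g(X)}(X)]-\mathbb E_S[v(X)f_{g(X)}(X)]\big\}.$$

Bouvier et al. [1, Appendix B] show that conditional and marginal objectives coincide at infinite capacity, and point out the absence of a theoretical separation between them.

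**Proposition 6.**

1. *If $k\ge d$, then $\mathrm{DANN}_k(v)\le\mathrm{CDAN}_k(v,g)\le2^{d+2}\,\mathrm{DANN}_k(v)$ for all domains, all $v$ and all $g\in\mathcal H$.*
2. *For affine halfspaces in $\mathbb R^d$, every $1\le k<d$ and every $\eta>0$, there are domains and $g\in\mathcal H$ with $\mathrm{DANN}_k(1)\le\eta$ and $\mathrm{CDAN}_k(1,g)=2$.*

The proof is in Appendix A.8. The value 2 is the largest possible.

## 6 Related work

On the side of adaptation, the bounds of [1–3] give sufficient conditions, as does recent work on weighting in a learned latent space [29]. Minimizing a discrepancy over weights goes back to [3]. The impossibility results of [7, 8, 30] show that particular assumptions or objectives are insufficient. Necessity results for generalized label shift [9, 31] concern a given predictor and the true labels. They do not produce a label-free representation from the existence of a learner.

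Hanneke and Kpotufe [25] describe achievable rates by a modulus of transfer. The first step in our proof of Bound 3 is the standard two-point bound on such a modulus [32], and our contribution is to turn that modulus into an alignment. The closest results in spirit are the minimax theories for Hölder classes under covariate shift [26–28], where rates are governed by the masses of metric balls. Localized labelling functions are available there by definition. For a general VC class, they exist at polynomial cost by Proposition 2, and Proposition 4 shows what happens at lower orders.

On the combinatorial side, the degree reduction that starts the proof of Proposition 2 comes from algebraic proofs of the Sauer–Shelah lemma [15, 16]. Short inclusion–exclusion formulas are known for halfspaces and balls [22]. The general bounds of Goaoc et al. [17] and of Wigderson and Yehudayoff [18] are quasi-polynomial, which would not give a power of $R$. Our rule of branching only on rare constraints is related to [18] and to the frequency threshold of Fredman and Khachiyan [19]. The polynomial bound comes from applying this rule repeatedly to its own output.

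Proposition 3 combines nets with the minimax theorem, following ideas used for low-crossing structures [20] and sample compression [21]. Quantitative Cramér–Wold theorems under moment conditions appear in [24]. Zaitsev [23] showed that uniform closeness on halfplanes does not imply uniform closeness of distribution functions. That is the planar precedent for Proposition 6(2).

## 7 Conclusion

Once the inductive bias contains products of $d$ classifiers, any successful adaptation implies that the domains can be aligned by weights and a representation, with a polynomial loss. Below that order, a learner can extrapolate to targets that no alignment reaches. These results are worst-case over labelling functions and treat the input distributions as known. Efficient construction of the representation and the exact constant in the exponent remain open.

## A Proofs

### A.1 Proof of Proposition 1 and Bound 2

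Fix $(w,\varphi)$ and put $\gamma:=\mathrm{GAP}(w,\varphi)$.

First, we build the coupling. Couple $Z=(\sigma,A)\sim w(z)p_S(z)$ and $Z'=(\sigma',A')\sim p_T(z)$ so that $\mathbb P(Z\ne Z')=\mathrm{INV}\le\gamma$. Given $(Z,Z')$, draw $X\sim p_S(\cdot|A)$ and $X'\sim p_T(\cdot|A')$ independently. Then $X'\sim p_T$ and $X\sim v\,p_S$, where $v(x)$ is the weight of the part containing $x$, averaged over seeds.

Let $g$ attain $\mathrm{NOI}_h$. Its error on the weighted source is at most $\mathrm{NOI}_h+\mathrm{TSF}_h$. If $h(X)\ne h(X')$, then $Z\ne Z'$ or $g$ errs in one of the two domains. Hence

$$\mathbb P\big(h(X)\ne h(X')\big)\le\mathrm{INV}+2\,\mathrm{NOI}_h+\mathrm{TSF}_h\le2\gamma ,$$

which proves Proposition 1.

Second, we define the learner. It draws a seed and predicts the average $\hat g(z)$ of the source labels in each part, or 0 if the part contains no example. Let $f\in\mathcal L_L$ be the labelling function. Put $\bar f(\sigma,A):=\mathbb E_S[f|A]$, with value 0 if $p_S(A)=0$.

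A part containing $n_A$ examples has conditional mean square error at most $1/\max(1,n_A)\le2/(n_A+1)$. Since $n_A$ is binomial,

$$e(z):=\mathbb E\big(\hat g(z)-\bar f(z)\big)^2\le\min\Big\{1,\frac{2}{n\,p_S(A)}\Big\}.$$

Therefore $\mathbb E\,e(Z')\le\gamma+\mathbb E\,e(Z)\le\gamma+2|\varphi|\|w\|_\infty/n$.

Third, we bound the bias. Conditional independence, Jensen's inequality and Proposition 1 give

$$\mathbb E|\bar f(Z')-f(X')|\le2\gamma+\mathbb E|\bar f(Z)-f(X')|\le2\gamma+\mathbb E|f(X)-f(X')|\le(2+2L)\gamma .$$

The difference is at most 2 in absolute value, so its mean square is at most $(4+4L)\gamma$. Using $(a+b)^2\le2a^2+2b^2$, the risk is at most $(8L+10)\gamma+4|\varphi|\|w\|_\infty/n$. Taking the infimum over $(w,\varphi)$ proves Bound 2. $\square$

### A.2 Proof of Proposition 2

For real $m\ge0$, let $T(m)$ be the supremum of $\|\mathbf 1_A\|_*$ over cells of order at most $m$. This function is nondecreasing.

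**First, we show that $T(m)\le(3d)^m$.** Consider a product $h_1\cdots h_j$ with $j>d$. The first $d+1$ factors miss some sign pattern $s$, so $\prod_{i\le d+1}(1+s_ih_i)=0$ everywhere. Expanding, multiplying by $h_1\cdots h_j$ and using $h_i^2=1$, we obtain

$$h_1\cdots h_j=-\sum_{\emptyset\ne I\subset\{1,\dots,d+1\}}\ \prod_{i\in I}s_i\prod_{i\le j,\ i\notin I}h_i . \tag{4}$$

We claim that $\|h_1\cdots h_j\|_*\le(3d)^j$. This is clear for $j\le d$. For $j>d$, induction and (4) bound the norm by

$$(3d)^j\Big[\big(1+\tfrac1{3d}\big)^{d+1}-1\Big]\le(3d)^j(e^{2/3}-1)\le(3d)^j .$$

The indicator $\prod_i(1+s_ih_i)/2$ of a cell is an average of signed products, so $T(m)\le(3d)^m$.

**Second, we shorten cells.** We show that, for real $m\ge d$ and $r\ge2$, with $N=N(m)$,

$$T(m)\le\Bigg[\sum_{0\le\ell\le\ln N/\ln r}\binom{\lfloor m\rfloor}{\ell}\Bigg]\ T\Big(\frac{\ln N}{\ln\frac r{r-1}}\Big). \tag{5}$$

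Let $A=A_1\cap\dots\cap A_q$, where $q\le m$ and $A_i=\{h_i=s_i\}$. For $U\subset\mathcal X$, let $|U|$ count the sign patterns of $h_1,\dots,h_q$ realized in $U$. By (F1), $|\mathcal X|\le N$.

Write $[U,j]$ for the indicator of $U\cap A_1\cap\dots\cap A_j$. Starting from $\mathbf 1_A=[\mathcal X,q]$, we discard the terms with $U=\emptyset$ and rewrite the others by two rules.

- *Prune.* If $|U\setminus A_i|\ge|U|/r$ for some $i\le j$, take the least such $i$ and use $[U,j]=[U\cap A_i,j]$.
- *Branch.* Otherwise, classify the points of $U$ by the first constraint they violate:
$$[U,j]=\mathbf 1_U-\sum_{i=1}^{j}[U\setminus A_i,\ i-1].$$
The term $\mathbf 1_U$ is final, and the other terms are rewritten further.

In passing from a term to one of its non-final successors, either rule adds one constraint to the cell $U$. Pruning multiplies $|U|$ by at most $1-1/r$. Branching multiplies it by less than $1/r\le1-1/r$.

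A nonempty cell has $|U|\ge1$. The process therefore stops, and every final cell has order at most $\ln N/\ln\frac r{r-1}$. Moreover, each final cell is reached after at most $\ln N/\ln r$ choices of a branch.

Pruning is deterministic, so a final term is determined by the sequence of branch indices chosen on the way to it. This sequence is strictly decreasing, and is thus determined by its set of values. The number of final terms is consequently at most the bracket in (5). Each has coefficient $\pm1$, which proves (5).

**Third, we iterate.** Put $S(u):=T(ud)$, and note that $N(ud)=(eu)^d$. For $u\ge4$, apply (5) with $r=2$ and with $r=\sqrt{eu}$:

$$S(u)\le2^{ud}\,S\big(\log_2(eu)\big), \tag{6}$$

$$S(u)\le(eu/2)^{2d}\,S\big(\sqrt{eu}\,\ln(eu)\big). \tag{7}$$

For (7) we used $\ln N/\ln r=2d$, the estimate $\sum_{\ell\le2d}\binom{\lfloor m\rfloor}{\ell}\le(em/2d)^{2d}$, and $\ln\frac r{r-1}\ge1/r$.

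Choose an absolute constant $u_0\ge4$ such that $\sqrt{eu}\ln(eu)\le u^{3/5}/2$ for all $u>u_0$. We claim that

$$S(u)\le S(u_0)\,u^{5d}\qquad\text{for all }u\ge1 .$$

For $u\le u_0$ this follows from monotonicity. For $u>u_0$, the argument on the right of (7) lies in $[1,u/2]$, and $(eu/2)^{2d}(u^{3/5}/2)^{5d}\le u^{5d}$. Induction on $\lceil\log_2u\rceil$ proves the claim.

Finally, $\log_2(eu)\le7u/8$ for $u\ge4$. We iterate (6) from $u_0$ until the argument is at most 4. The successive arguments sum to at most $8u_0$, so

$$S(u_0)\le2^{8u_0d}S(4)\le2^{8u_0d}(3d)^{4d}.$$

Hence $T(m)\le2^{8u_0d}(3d)^{4d}(m/d)^{5d}\le(C_0m)^{5d}$, with $C_0:=3\cdot4^{u_0}$. $\square$

### A.3 Proof of Proposition 3

By (F2), there is a finite $\mathcal H_0\subset\mathcal H$ such that each $h\in\mathcal H$ has some $h_0\in\mathcal H_0$ with

$$(p_T+Bp_S)\{h\ne h_0\}\le\delta_m. \tag{8}$$

For $\sigma\in\mathcal H_0^m$, choose a point $x_A$ in each $A\in\Pi_\sigma$. Let $q_\sigma\le Bp_S$ be the probability measure whose density with respect to $p_S$ is $w_\sigma(A)$ on $A$. Consider the finite game with loss

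$$\ell(\sigma,h_0):=\sum_{A\in\Pi_\sigma}(p_T+q_\sigma)\{x\in A:h_0(x)\ne h_0(x_A)\}.$$

First, we bound the value of this game. Let $\mu$ be a probability on $\mathcal H_0$. The sets $\{h:h(x)\ne h(x')\}$, indexed by pairs $(x,x')$, have at most $N(2m)^2$ traces on any $2m$ classifiers. Also $\delta_mm\ge8$, and

$$2N(2m)^2\,2^{-\delta_mm/2}=2(2em/d)^{-d}<1 .$$

By (F3), some $\sigma\in\mathcal H_0^m$ meets every such set of measure greater than $\delta_m$. Any two points in one cell of $\Pi_\sigma$ then satisfy $\mu\{h:h(x)\ne h(x')\}\le\delta_m$. Integrating against $p_T+q_\sigma$ gives $\mathbb E_{h_0\sim\mu}\,\ell(\sigma,h_0)\le2\delta_m$.

By the minimax theorem, there is a distribution $\rho$ on $\mathcal H_0^m$ with $\mathbb E_{\sigma\sim\rho}\,\ell(\sigma,h_0)\le2\delta_m$ for every $h_0\in\mathcal H_0$.

Second, we define the pair. Let $\varphi$ draw $\sigma\sim\rho$ and use the partition $\Pi_\sigma$, and let $w(\sigma,A):=w_\sigma(A)$. Then $|\varphi|\le N(m)$, $w\le B$ and $\mathrm{INV}\le\tau$.

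Given $h\in\mathcal H$, take $h_0$ from (8) and set $g(\sigma,A):=h_0(x_A)$. Let $e_T$ and $e_S$ be the probabilities of $g(Z)\ne h(X)$ on the target and on the weighted source. The choice of $\rho$ and (8) give $e_T+e_S\le3\delta_m$.

Replacing the label $h(X)$ by $g(Z)$ moves the two joint laws of $(Y,Z)$ by at most $e_T$ and $e_S$ in total variation. After this replacement they are at distance $\mathrm{INV}$. Thus $\mathrm{TSF}_h\le\tau+3\delta_m$. Since $\mathrm{NOI}_h\le e_T\le3\delta_m$, the result follows. $\square$

### A.4 Proof of Bound 3

**First, we extract an inequality from the minimax risk.** Let $f\in\mathcal F_d$ satisfy $\|f\|_S^2\le1/n$. Both $0$ and $f/2$ belong to $\mathcal F_d$.

At a point $x$, the Kullback–Leibler divergence of the label law under $f/2$ from that under $0$ is at most their $\chi^2$-divergence, which is $f(x)^2/4$. The divergence between the two samples is thus at most $1/4$. By Pinsker's inequality, their total variation distance is less than $1/2$.

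Every $\hat f$ satisfies $\|\hat f\|_T^2+\|\hat f-f/2\|_T^2\ge\|f\|_T^2/8$. Integrating against the common part of the two sample laws, the two risks sum to at least $\|f\|_T^2/16$. Hence $R\ge\|f\|_T^2/32$. By rescaling, every $f$ with $\|f\|_*<\infty$ satisfies

$$\|f\|_T^2\le32R\,\max\big\{\|f\|_*^2,\ n\|f\|_S^2\big\}. \tag{9}$$

Put $b:=32nR$. Taking $f=1$ in (9) gives $b\ge1$, and in particular $R>0$. The zero predictor shows that $R\le1$.

**Second, we construct weights.** Fix an integer $m\ge d$ and $\sigma\in\mathcal H^m$. By (9) and Proposition 2, every $A\in\Pi_\sigma$ satisfies

$$p_T(A)\le\max\big\{32R(C_0m)^{10d},\ b\,p_S(A)\big\}.$$

Call $A$ *uncovered* if $p_T(A)>b\,p_S(A)$. There are at most $N(m)\le(C_0m)^d$ cells, so the uncovered ones have total target mass

$$\beta_\sigma\le32R(C_0m)^{11d}.$$

Set $w_\sigma(A):=\beta_\sigma$ on uncovered cells. On the others, set $w_\sigma(A):=\beta_\sigma+p_T(A)/p_S(A)$, with $0/0=0$. These weights have source mean 1 and are at most $1+b\le64nR$. They also satisfy

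$$\tfrac12\sum_A|p_T(A)-w_\sigma(A)p_S(A)|\le\beta_\sigma .$$

Proposition 3 now provides a pair with $w\le64nR$ and

$$\mathrm{GAP}(w,\varphi)+\frac{|\varphi|\,\|w\|_\infty}{n}\le6\delta_m+96R(C_0m)^{11d}. \tag{10}$$

**Third, we choose $m$.** Let $m:=\lfloor R^{-1/(12d)}/C_0\rfloor$. If $m\ge d$, the last term of (10) is at most $96R^{1/12}\le96R^{1/(13d)}$. Moreover $m\ge R^{-1/(12d)}/(2C_0)$, so

$$\delta_m\le C(d/m)^{12/13}\le C\,(2C_0d)\,R^{1/(13d)} .$$

This proves the claim in that case.

If $m<d$, then $C_0d\,R^{1/(13d)}>1$. The constant representation with $w=1\le64nR$ makes the left side of (10) at most $5/2$, so the claim holds again.

Finally, (1) follows from Bound 2 and the monotonicity of $R_n(\mathcal F)$ in $\mathcal F$. $\square$

### A.5 Proof of Proposition 4

We begin with an observation that is used again in A.6. By (F2), the products of at most $k$ classifiers form a totally bounded subset of $L^2(p_S)$. The same is then true of their symmetric convex hull $\mathcal F_k$. Least squares over a finite net, refined slowly as $n$ grows, gives estimators $\hat f\in\mathcal F_k$ with

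$$\sup_{f\in\mathcal F_k}\mathbb E\|\hat f-f\|_S^2\longrightarrow0 . \tag{11}$$

**First, we make each halfspace read a single sign.** Let $t_1,\dots,t_d$ be independent and uniform on $[0,M]$. For $s\in\{-1,1\}^d$, put

$$x(s,t):=(s_1e^{t_1},\dots,s_de^{t_d}).$$

Fix a halfspace $h(x)=\mathrm{sign}(a_0+\sum_ia_ix_i)$, and consider the numbers $|a_0|,|a_1|e^{t_1},\dots,|a_d|e^{t_d}$. Any two nonzero ones have a ratio in $[1/(2d),2d]$ with probability at most $2\ln(2d)/M$.

Outside an event of probability $\theta:=(d+1)^2\ln(2d)/M$, either all these numbers vanish or the largest exceeds the sum of the others. In both cases, $s\mapsto h(x(s,t))$ depends on at most one coordinate.

Now expand $f\in\mathcal F_k$ as an average of signed products. For each $t$, set aside the products in which some factor falls in its exceptional event. This gives

$$f(x(s,t))=f_t(s)+\xi(s,t),\qquad\deg f_t\le k,\qquad\mathbb E_t\max_s|\xi(s,t)|\le k\theta, \tag{12}$$

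where $f_t$ is a multilinear polynomial.

**Second, we choose the domains.** Both are laws of $x(s,t)$, with $s$ independent of $t$. In the source, $s$ is uniform on the vectors with at most $k$ positive coordinates. In the target, $s=(1,\dots,1)$.

A multilinear polynomial of degree at most $k$ that vanishes on the source sign vectors is zero. Indeed, in the variables $(1+s_i)/2$, its coefficients vanish one after another in order of increasing degree. By equivalence of norms in finite dimension, there is $\Lambda=\Lambda(d)$ such that every such polynomial $q$ satisfies $|q(1,\dots,1)|\le\Lambda\,\mathbb E_S|q(s)|$. With (12), we obtain

$$\mathbb E_T|f|\le\Lambda\,\mathbb E_S|f|+(\Lambda+1)k\theta\qquad\text{for all }f\in\mathcal F_k .$$

Apply this to $(\hat f-f)/2\in\mathcal F_k$, which takes values in $[-1,1]$. By (11),

$$\limsup_nR_n(\mathcal F_k)\le4(\Lambda+1)k\theta .$$

The right side is smaller than $\eta$ for large $M$.

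**Third, we rule out alignment.** Any coupling of a reweighted source with the target changes at least $d-k$ coordinate signs almost surely. Some coordinate halfspace is therefore crossed with probability at least $1-k/d$. Proposition 1 gives (2).

For the second statement, take as subclass $d$ classifiers that realize all sign patterns, and choose one input for each pattern. Use the same two laws of $s$. The argument above applies with $\theta=0$. $\square$

### A.6 Proof of Proposition 5

Let $p_T$ be uniform on $[0,1]^d$. Products of at most $2d$ halfspaces form a VC class. The uniform convergence theorem for VC classes [33] gives a constant $\kappa_d$ such that, for every $j$, some empirical measure $p_S$ on $j$ points of the cube satisfies

$$\sup_{f\in\mathcal F_{2d}}|\mathbb E_Tf-\mathbb E_Sf|\le\kappa_d/\sqrt j .$$

For $\hat f,f\in\mathcal F_d$, we have $(\hat f-f)^2/4\in\mathcal F_{2d}$. By (11), $R_n(\mathcal F_d)\le5\kappa_d/\sqrt j$ for all large $n$.

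Put $a:=(2j)^{-1/d}/2$. The points within $\ell_\infty$ distance $a$ of the source support have volume at most $1/2$. Every coupling of a reweighted source with the target thus satisfies $\mathbb E\|X-X'\|_1\ge a/2$.

Choose a coordinate uniformly, and a threshold uniformly in $[0,1]$. The resulting halfspace separates $X$ from $X'$ with probability $\mathbb E\|X-X'\|_1/d$. By Proposition 1,

$$\mathrm{GAP}(w,\varphi)\ge\frac a{4d}=\frac{(2j)^{-1/d}}{8d}\ge c_d\,R_n(\mathcal F_d)^{2/d}.$$

It remains to take $j$ large enough that $5\kappa_d/\sqrt j\le\eta$. $\square$

### A.7 Proof of Bound 4

First, take a pair with $w\le B$, and the density $v\le B$ and coupling of Proposition 1. A product of at most $d$ classifiers differs between $X$ and $X'$ only if one of its factors does, and it then differs by 2. Hence $\mathrm{DANN}_d(v)\le4d\,\mathrm{GAP}(w,\varphi)$, which gives the lower bound.

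Second, we prove the upper bound. Since $\mathrm{GAP}_B\le3/2$, we may assume $D_B<1$. Fix $\epsilon\in(D_B,1)$ and $v\le B$ with $\mathrm{DANN}_d(v)\le\epsilon$.

For $m\ge d$ and $\sigma\in\mathcal H^m$, set $w_\sigma(A):=\mathbb E_S[v|A]$, with value 0 if $p_S(A)=0$. Proposition 2 gives

$$\sum_{A\in\Pi_\sigma}|p_T(A)-w_\sigma(A)p_S(A)|\le\epsilon\sum_{A\in\Pi_\sigma}\|\mathbf 1_A\|_*\le\epsilon\,(C_0m)^{6d}.$$

By Proposition 3, $\mathrm{GAP}_B\le6\delta_m+\epsilon(C_0m)^{6d}$.

Take $m:=\lfloor\epsilon^{-1/(7d)}/C_0\rfloor$. If $m\ge d$, the second term is at most $\epsilon^{1/7}$, and

$$\delta_m\le C(d/m)^{7/8}\le C(2C_0d)\,\epsilon^{1/(8d)}.$$

If $m<d$, then $C_0d\,\epsilon^{1/(8d)}>1$ and the bound is immediate. Letting $\epsilon$ decrease to $D_B$ concludes. $\square$

### A.8 Proof of Proposition 6

First, let $k\ge d$. Choosing $f_{-1}=f_1$ gives the left inequality. For the right one, write

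$$f_{g(\cdot)}(\cdot)=\tfrac{1+g}2f_1+\tfrac{1-g}2f_{-1}\in2\mathcal F_{k+1}.$$

Identity (4) shows that $\mathcal F_{k+1}\subset2^{d+1}\mathcal F_k$, and the inequality follows.

Second, let $k<d$ and use the points $x(s,t)$ of A.5. In the source, let $s$ be uniform subject to $s_1\cdots s_{k+1}=-1$. In the target, let it be uniform subject to $s_1\cdots s_{k+1}=1$. Polynomials of degree at most $k$ have the same mean under both laws. By (12), $\mathrm{DANN}_k(1)\le2k\theta$, which is at most $\eta$ for large $M$.

Now take $g(x):=\mathrm{sign}(x_{k+1})$ and $f_{\pm1}(x):=\pm\prod_{i\le k}\mathrm{sign}(x_i)$. The conditional critic equals $1$ on the target and $-1$ on the source, so $\mathrm{CDAN}_k(1,g)=2$. $\square$
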